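# A Short Convergence Proof for a Predictor-Corrector Method for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bao, Huang, and Xia for their predictor-corrector method under imperfect foresight. We keep their hypotheses: a solvable, strongly pseudomonotone problem of Lipschitz type, and their restrictions on the parameters. The corrector error is scaled by the step size, as in their analysis; an example shows that the theorem fails without this scaling. The proof compares each proximal point with the solution and needs no case distinction. It also shows that the squared distances of the iterates to the solution are summable. Finally, we observe that the hypotheses confine the feasible set to a line, a fact that the proof does not use.

## 1. Introduction

Convex minimization, variational inequalities, and Nash games can all be written as equilibrium problems [1], so one convergence proof can serve several models. Let $C\subset\mathbb R^n$ be closed and convex. To exclude a trivial case, suppose that $C$ has at least two points. Let $f:C\times C\to\mathbb R$ be continuous, convex in its second argument, and zero on the diagonal. The problem is to

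$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C. \tag{EP}$$

As in [2], we assume throughout that a solution exists.

Many methods for (EP) come from the auxiliary problem principle of Cohen [3]. Mastroeni [4] developed this principle for equilibrium problems under the Lipschitz-type condition used below. Flåm and Antipin [5] studied a scheme with two proximal steps per iteration that tolerates numerical errors. Nguyen, Strodiot, and Nguyen [6] replaced $f(x,\cdot)$ by a lower model, called a $\mu$-approximation. Bao, Huang, and Xia [2] combined a predictor based on such a model with an inexact corrector. Their main result [2, Theorem 15] states that, under Assumption 4 and condition (8) below, the iterates are bounded and $\|x^{k+1}-x^k\|\to0$. Their proof starts from the optimality conditions of both subproblems, splits the increment of a step-dependent Bregman Lyapunov function into three parts, and ends with four cases. A second theorem identifies the limit points.

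In this paper we prove that result more directly, with the tolerance understood as in the analysis of [2] (see Remark 3). First, we use no optimality conditions: each subproblem supplies one comparison of objective values. Second, we use the single function

$$V(x)=f(x^*,x)+(r-d)\|x-x^*\|^2,$$

where $r,d$ are the constants of Assumption 4. It depends on neither the step size nor the Bregman kernel, and it absorbs the corrector error in one line. Third, the estimate obtained gives $x^k\to x^*$, so limit points need no separate argument.

The ingredients have precedents. Adding $f(x^*,\cdot)$ to a distance term is the device of [2, 6]; see Zhu and Marcotte [7] for variational inequalities. Our two ways of applying the Lipschitz-type condition are familiar from exact one-step methods; see Muu and Le [8, proof of Theorem 1] for one and Després and Pischke [9, Section 4] for the other. Our contribution is to combine them so that they handle the model and the inexact corrector with the constants of [2]. No result of these papers is used in the proof.

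We now fix the notation. As in [2], $h$ is differentiable and strongly convex on $C$ with modulus $\beta>0$, and $\nabla h$ is Lipschitz continuous on $C$ with constant $L$. Put

$$H(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle. \tag{1}$$

Then

$$\frac\beta2\|x-y\|^2\le H(x,y)\le\frac L2\|x-y\|^2\quad\forall x,y\in C. \tag{2}$$

The lower bound is strong convexity, and the upper bound follows by integrating $\nabla h$ along $[x,y]$. In particular, $\beta\le L$.

Section 2 recalls the algorithm. Section 3 proves the theorem and discusses its hypotheses. Section 4 specializes it to variational inequalities, and Section 5 concludes.

## 2. Main Algorithm

The predictor works with the following models [2, 6].

**Definition 1.** Let $\mu\in\mathbb R\setminus\{0\}$, $a>0$, and $x\in C$. A convex function $\bar f(x,\cdot):C\to\mathbb R$ is a *$\mu$-approximation* of $f(x,\cdot)$ for the step size $a$ if

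$$\bar f(x,\cdot)\le f(x,\cdot)\ \text{ on } C,\qquad f(x,\bar y)\le\mu\bar f(x,\bar y), \tag{3}$$

where $\bar y$ minimizes $a\bar f(x,\cdot)+H(x,\cdot)$ over $C$.

We omit the stopping test from the algorithm, since the theorem concerns infinite sequences.

**Algorithm 2** (see [2, Algorithm 9]). The parameters are step sizes $\alpha_k\ge\alpha>0$ and tolerances $\varepsilon_k>0$.

*Step 1.* Choose $x^0\in C$ and put $k=0$.

*Step 2.* Take a $\mu$-approximation $\bar f(x^k,\cdot)$ for the step size $\alpha_k$, and compute the predictor

$$x^{k+}=\operatorname*{arg\,min}_{u\in C}\{\alpha_k\bar f(x^k,u)+H(x^k,u)\}. \tag{4}$$

*Step 3.* Choose a corrector $x^{k+1}\in C$ such that

$$f(x^{k+},x^{k+1})+\frac{H(x^{k+},x^{k+1})}{\alpha_k}\le f(x^{k+},u)+\frac{H(x^{k+},u)}{\alpha_k}+\varepsilon_k\quad\forall u\in C. \tag{5}$$

Increase $k$ by one and return to Step 2.

**Remark 3.** In [2] the corrector is written as an "$\varepsilon_k$-argmin" of $\alpha_kf(x^{k+},\cdot)+H(x^{k+},\cdot)$. The symbol is not defined there, but the analysis takes it in the form [2, (15)]:

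$$\langle\nabla h(x^{k+})-\nabla h(x^{k+1}),u-x^{k+1}\rangle\le\alpha_k\{f(x^{k+},u)-f(x^{k+},x^{k+1})+\varepsilon_k\}\quad\forall u\in C. \tag{6}$$

By (1), the left side equals $H(x^{k+},x^{k+1})+H(x^{k+1},u)-H(x^{k+},u)$. Since $H\ge0$, (6) implies (5). Thus Algorithm 2 includes all the sequences analyzed in [2].

One could instead read the symbol as allowing an error $\varepsilon_k$, rather than $\alpha_k\varepsilon_k$, in the value of $\alpha_kf+H$. This also implies (5) when $\alpha_k\ge1$. For small $\alpha_k$, however, that reading makes the theorem false; see Example 8.

## 3. Convergence Analysis

We use the assumption and the constants of [2, Assumption 14 and (19)] without change.

**Assumption 4.** There are $r,c,d>0$ with

$$r\ge\max\Big\{d+\frac{4c}\mu+\frac{2L}\alpha,\ \frac{5c}\mu+\frac{2L}\alpha\Big\}$$

such that, for all $u,v,w\in C$:

(i) $f(u,v)\ge0$ implies $f(v,u)\le-r\|u-v\|^2$;

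(ii) $f(u,w)\le f(u,v)+f(v,w)+c\|u-v\|^2+d\|v-w\|^2$.

The constants are

$$
\begin{gathered}
A_k=2\mu\alpha_kc+2\alpha_kd+\mu L,\qquad B_k=2\mu\alpha_kc+2\alpha_kd+3\mu L+4\alpha_kc,\qquad C_k=\frac{2\alpha_kd}{\mu},\\
E_k=\min\Big\{\frac{r-d}4-\frac c\mu-\frac L{2\alpha_k},\ \frac{\beta-B_k}{4\mu\alpha_k},\ \frac{\alpha_kr\mu-5\alpha_kc-2\mu L}{4\mu\alpha_k}\Big\}.
\end{gathered} \tag{7}
$$

The following is [2, Theorem 15] with a stronger conclusion.

**Theorem 5.** *Let $x^*$ solve* (EP) *and let Assumption 4 hold. Suppose that the sequences generated by Algorithm 2 satisfy, for every $k$,*

$$\beta\ge\max\{A_k,B_k,C_k\},\qquad\varepsilon_k\le E_k\|x^k-x^{k+}\|^2. \tag{8}$$

*Then $\mu>0$ and, with $V(x)=f(x^*,x)+(r-d)\|x-x^*\|^2$,*

$$\sum_{k=0}^\infty\big(\|x^k-x^*\|^2+\|x^{k+}-x^*\|^2\big)\le\frac{\mu}{4c}V(x^0). \tag{9}$$

*Hence $x^k\to x^*$ and $x^{k+}\to x^*$. In particular, $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\to0$.*

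*Proof.* Fix $k$ and write

$$x=x^k,\quad y=x^{k+},\quad z=x^{k+1},\quad b=\frac{\beta}{2\alpha_k},\quad \ell=\frac{L}{2\alpha_k}.$$

Since $\varepsilon_k>0$, (8) gives $E_k>0$. The second entry of $E_k$ has a nonnegative numerator, so $\mu>0$. From $\beta\ge C_k$, from $L\ge\beta\ge B_k$, and from the first entry of $E_k$, we obtain respectively

$$d\le\mu b,\qquad c+d\le2b\le2\ell,\qquad 0\le4E_k\le r-d-4\ell-\frac{4c}\mu. \tag{10}$$

In particular, $r>d$, so $V\ge0$. Since $x^*$ is a solution, (i) gives

$$f(u,x^*)\le-r\|u-x^*\|^2\quad\forall u\in C. \tag{11}$$

*The predictor.* Compare $y$ with $x^*$ in (4). By (2), (3), and (11),

$$\frac1\mu f(x,y)\le\bar f(x,y)\le-(r-\ell)\|x-x^*\|^2-b\|x-y\|^2.$$

By (10), $\mu(r-\ell)\ge c$ and $\mu b\ge d$. Hence (ii) for the triple $(x^*,x,y)$ yields

$$f(x^*,y)\le f(x^*,x). \tag{12}$$

*The corrector.* Take $u=x^*$ in (5). By (2),

$$f(y,z)\le f(y,x^*)+\ell\|y-x^*\|^2-b\|y-z\|^2+\varepsilon_k. \tag{13}$$

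Apply (ii) to the triples $(x^*,y,z)$ and $(y,z,x^*)$, and in the second use (11) with $u=z$:

$$
\begin{aligned}
f(x^*,z)&\le f(y,z)+f(x^*,y)+c\|y-x^*\|^2+d\|y-z\|^2,\\
(r-d)\|z-x^*\|^2&\le f(y,z)-f(y,x^*)+c\|y-z\|^2.
\end{aligned}
$$

The left sides add up to $V(z)$. Add the two inequalities and insert (13). The coefficient of $\|y-z\|^2$ is then $c+d-2b\le0$, so

$$
\begin{aligned}
V(z)&\le f(x^*,y)+f(y,x^*)+(c+2\ell)\|y-x^*\|^2+2\varepsilon_k\\
&\le V(x)-(r-d)\|x-x^*\|^2-(r-4\ell)\|y-x^*\|^2+2\varepsilon_k,
\end{aligned} \tag{14}
$$

where the second line uses (12), (11), and $c\le2\ell$.

*The error.* By (8),

$$2\varepsilon_k\le2E_k\|x-y\|^2\le4E_k\big(\|x-x^*\|^2+\|y-x^*\|^2\big).$$

By (10), both $r-d$ and $r-4\ell$ are at least $4E_k+4c/\mu$. Thus (14) gives

$$V(x^{k+1})\le V(x^k)-\frac{4c}\mu\big(\|x^k-x^*\|^2+\|x^{k+}-x^*\|^2\big).$$

Summing over $k$ and using $V\ge0$ proves (9). $\square$

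**Remark 6.** The constants (7) enter only through $\mu>0$ and (10). So, if $\mu>0$ is assumed, the condition on $\beta$ can be weakened to $\beta\ge\alpha_k\max\{c+d,2d/\mu\}$, the number $E_k$ can be replaced by its first entry, and $\varepsilon_k=0$ can be allowed.

The proof also avoids two steps of [2] that go beyond the stated hypotheses. Inequality (22) there uses $\alpha_{k+1}\le\alpha_k$, and (30)–(33) there omit the corrector error.

Under the same hypotheses, the conclusions of [2, Theorems 16 and 19] on limit points and on the stopping criterion follow at once.

**Corollary 7.** *Under the hypotheses of Theorem 5, the only limit point of $\{x^k\}$ is the solution $x^*$, and the quantities*

$$\gamma^k=\frac{\nabla h(x^k)-\nabla h(x^{k+})}{\alpha_k},\qquad\delta^k=\langle\gamma^k,x^{k+}-x^k\rangle-\bar f(x^k,x^{k+})$$

*tend to zero.*

*Proof.* Both $x^k$ and $x^{k+}$ tend to $x^*$, so $\|\gamma^k\|\le(L/\alpha)\|x^k-x^{k+}\|\to0$. By (3), $\bar f(x^k,x^{k+})$ lies between $f(x^k,x^{k+})/\mu$ and $f(x^k,x^{k+})$. Both bounds tend to zero by continuity. $\square$

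The next example shows that the hypotheses can be met and that the scaling in Remark 3 matters.

**Example 8.** Let $C=[0,\infty)$, $f(x,y)=9(y^2-x^2)$, $h(x)=\alpha x^2$, $\alpha_k=\alpha$, and $\mu=1/5$. Then $x^*=0$ and $\beta=L=2\alpha$. Assumption 4 holds with $r=9$ and $c=d=1/10$. Indeed, $y^2-x^2\ge(y-x)^2$ for $y\ge x\ge0$, we have $f(u,w)=f(u,v)+f(v,w)$, and the required lower bound on $r$ is $6.5$. Moreover,

$$A_k=0.64\alpha,\qquad B_k=1.84\alpha,\qquad C_k=\alpha,\qquad E_k=\min\{0.725,\,0.2,\,0.625\}=0.2.$$

The choice $\bar f=f$ gives $x^{k+}=x^k/10$ and satisfies (3). Thus (8) holds with $\varepsilon_k=0.162\,(x^k)^2$. Starting from $x^0=1$, the exact correctors $x^{k+1}=x^k/100$ give a sequence to which Theorem 5 applies.

Now take $\alpha=1/250$, and allow the unscaled error $\varepsilon_k$ in minimizing $\alpha f(x^{k+},u)+H(x^{k+},u)$. Up to a constant, this objective is the nonnegative function $\alpha[9u^2+(u-x^k/10)^2]$. Its value at $u=2x^k$ is $39.61\,\alpha(x^k)^2<\varepsilon_k$. Hence $x^k=2^k$ becomes admissible. This sequence is unbounded, and its successive differences do not tend to zero.

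**Remark 9.** The hypotheses of [2, Theorem 15], and also the weaker ones in Remark 6, force $C$ to lie in a line. Indeed, (10) gives $r>c+d$. If $f(u,v)=0$, then (ii) for $(u,v,u)$ and (i) give

$$0\le(c+d-r)\|u-v\|^2,$$

so $u=v$. Suppose that $x^*,v,w\in C$ are not collinear. The polygonal path

$$(x^*,v)\to(w,v)\to(w,x^*)\to(v,x^*)$$

in $C\times C$ avoids the diagonal, so $f$ has no zero on it. Since $f(x^*,v)\ge0>f(v,x^*)$, this contradicts continuity. The proof of Theorem 5 does not use this reduction, although it does use the lower bound on $r$ that causes it.

## 4. Application to Variational Inequality Problems

For a continuous map $F:C\to\mathbb R^n$, the choice $f(x,y)=\langle F(x),y-x\rangle$ turns (EP) into the problem

$$\text{find }x^*\in C\text{ such that }\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{VIP}$$

**Corollary 10.** *Let $x^*$ solve* (VIP)*, and let $r,c,d>0$ satisfy the bound on $r$ in Assumption 4. Suppose that, for all $u,v,w\in C$:*

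(i) *$\langle F(u),v-u\rangle\ge0$ implies $\langle F(v),v-u\rangle\ge r\|u-v\|^2$;*

(ii) *$\langle F(u)-F(v),w-v\rangle\le c\|u-v\|^2+d\|v-w\|^2$.*

*If Algorithm 2 is applied to this $f$ and* (8) *holds, then* (9) *holds and $x^k\to x^*$.*

*Proof.* We have $f(u,w)-f(u,v)-f(v,w)=\langle F(u)-F(v),w-v\rangle$. Hence Assumption 4 holds and Theorem 5 applies. $\square$

A variant with different constants is stated, with its proof omitted, in [2, Theorem 25]. We make no claim about that variant.

## 5. Conclusions

With the corrector tolerance scaled as in the analysis of [2], the main theorem of that paper follows from two comparisons of objective values and one telescoping sum. The predictor does not increase $f(x^*,\cdot)$, and the corrector then gives descent of $V$ in spite of its error. The same estimate proves convergence of the whole sequence, with no monotonicity requirement on the step sizes. By Remark 9, an extension to feasible sets of higher dimension would have to relax the lower bound on $r$.
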